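# Trustworthy Recursive Self-Improvement When Every Validation Task Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent needs a gate that decides which updates to keep, and the proposer of those updates often reads the tasks that the gate has used. Gao, Qi and Cui (2026) control the false evolution rate (FER) in this setting by assuming a known bound on the bias from reuse. Without such a bound, existing guarantees either hide the validation tasks or spend new ones in each of the $T$ rounds. We introduce Staked Predictions with Occasional Tests (SPOT), a gate that follows an untrusted forecaster and audits it at random. For every proposer, SPOT keeps both harmful acceptances and missed improvements below a fraction $q$ of the corresponding decisions, uniformly over time. On a finite task space $\mathcal X$ with loss tolerance $\varepsilon$, it uses $O(\log|\mathcal X|/(q\varepsilon^4))$ tasks in expectation, plus a term nearly logarithmic in $T$. We prove a lower bound matching the first term up to a constant. We also prove that avoiding every harmful acceptance requires $\Omega(T/\varepsilon^2)$ tasks. When validation tasks leak, FER control can therefore be exponentially cheaper than familywise control.

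## 1 Introduction

In recursive self-improvement (RSI), a proposer edits a solver and a gate accepts or rejects each edit. Validation tasks serve two purposes in this loop. They give the gate evidence, and they show the proposer what to repair. Once a task has served the second purpose, it may be unreliable for the first.

The main theorem of Gao, Qi and Cui (2026, Theorem 2) states that their gate, TRUST, has FER at most $q$. It rests on their Assumption 1, which bounds the optimism of a previously used task by a known constant $\beta$. A proposer that memorizes answers can violate any nontrivial bound of this kind, and the authors leave the identification of $\beta$ open. Their power theorem also fixes $T$ and sends the exposed fraction of the pool to zero. One can avoid the assumption by testing every candidate on new tasks, but the cost is then linear in $T$.

We show that neither the assumption nor the linear cost is necessary. FER tolerates a small fraction of errors, so most decisions can go unchecked. A forecaster that errs often is soon caught by random audits, and each error that is caught can be used to train it.

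**Our contributions.** (a) We prove FER control with no assumption on reuse, simultaneously over all rounds, and with an equally strong guarantee on missed improvements. Any existing gate, including TRUST, can serve as the forecaster. (b) We bound the expected number of tasks consumed. For an existing gate, the bound depends on how often that gate is wrong. For a multiplicative weights forecaster, it holds against every proposer. (c) We prove lower bounds for all gates. They identify $\Theta(\log|\mathcal X|/(q\varepsilon^4))$ as the minimax cost over a wide range of horizons, and they separate FER from familywise error.

## 2 Related Work

**Statistical gates and data reuse.** PACE tests one candidate at a time (Shawn, 2026), and SGM spreads a familywise budget over rounds (Wu et al., 2025). REUSE remains valid on a reused benchmark by showing the proposer only the decisions (Sun et al., 2026). Thresholdout (Dwork et al., 2015) and the Everlasting Database (Woodworth et al., 2018) also protect hidden data. The strongest bound of this type that we know answers $T$ adaptive queries to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2}+\min\{\sqrt T/\varepsilon,\sqrt{\log|\mathcal X|}/\varepsilon^2\})$ secret samples (Gribelyuk et al., 2026). That bound is smaller than ours when secrecy is available. Theorem 4(b) shows that a guarantee for every round has no sublinear counterpart once used tasks leak.

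Our second forecaster uses the update and the potential of private multiplicative weights (Hardt and Rothblum, 2010), with random audits replacing the private check. Our lower bounds borrow two ideas from Hardt and Ullman (2014) and Steinke and Ullman (2015): give each sample a hidden key, and remove the signal from samples that have been identified.

**Hypothesis testing methods.** Charging $\alpha/(1-\alpha)$ for a failed test and rewarding a success is alpha-investing (Foster and Stine, 2008). Cook et al. (2022) add sampling costs, and Katsevich and Ramdas (2020) bound false discovery proportions uniformly in time with exponential supermartingales. Recent improvements of online e-value procedures (Kuang et al., 2026; Xu, Fischer and Ramdas, 2026) take a valid statistic for each hypothesis as input. Xu et al. (2025) build such statistics from untrusted proxies by random querying, one hypothesis at a time. Random queries also underlie label efficient prediction (Cesa-Bianchi et al., 2005). SPOT combines these ideas so that the cost of auditing is shared across rounds.

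## 3 Problem Formulation

We use the model of Gao, Qi and Cui (2026). Tasks, including their reference answers, follow an unknown distribution $\mathcal D$ on $\mathcal X$. A solver $\theta$ receives scores in $[0,1]$, with mean $f_\theta(x)$ on task $x$ and population score $J(\theta)=\mathbb E_{\mathcal D}f_\theta$. In round $t$, the proposer submits $\widetilde\Theta_t$ against the incumbent $\Theta_{t-1}$. Write
$$d_t=f_{\widetilde\Theta_t}-f_{\Theta_{t-1}},\qquad \Delta_t=\mathbb E_{\mathcal D}\,d_t .$$
The gate chooses $A_t\in\{0,1\}$, and the candidate replaces the incumbent if $A_t=1$.

Fix a tolerance $\varepsilon\in[0,1)$ and a gap $\gamma\in(0,1]$. Define
$$R_t=\sum_{s\le t}A_s,\quad F_t=\sum_{s\le t}A_s\mathbf 1\{\Delta_s\le-\varepsilon\},\quad M_t=\sum_{s\le t}(1-A_s)\mathbf 1\{\Delta_s\ge-\varepsilon+\gamma\}.$$
These count acceptances, false acceptances and misses, and $\mathrm{FER}_\varepsilon(t)=\mathbb E[F_t/(R_t\vee1)]$. For $\varepsilon>0$, the default choice $\gamma=\varepsilon$ counts every rejected improvement as a miss.

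**Information flow.** The gate draws tasks from an i.i.d. pool. Running both solvers on unused tasks gives independent paired differences $D_i\in[-1,1]$ with mean $\Delta_t$. The proposer may know $\mathcal D$, every task drawn so far, all outcomes, and the gate's state and past coins. Only unused tasks and future randomness are independent of its choice.

We first let the pool be unlimited and write $N_T$ for the number of tasks consumed. Section 5 treats finite pools. Logarithms are natural unless marked, and $C,c>0$ denote universal constants.

## 4 Staked Predictions with Occasional Tests

A *forecaster* issues a verdict $\sigma=+1$ (accept) or $\sigma=-1$ (reject), using anything except unused tasks and future randomness. Put $\vartheta=-\varepsilon+\gamma/2$. The *margin* of a verdict is $m=\sigma(\Delta_t-\vartheta)$. Adopting the verdict produces a false acceptance or a miss exactly when $m\le-\gamma/2$, and we then call the verdict *wrong*.

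### 4.1 Audit Allocation with Stakes

Given $q\in(0,1)$ and $\delta\in(0,q/2]$, set
$$\Lambda=\log\frac{4\log_2(2T)}{\delta}>2,\qquad r_0=\Big\lceil\frac{24\Lambda}{q}\Big\rceil,\qquad
u_i=\begin{cases}\delta/(4\Lambda r_0),&0\le i<r_0,\\ q/(24\Lambda),&i\ge r_0.\end{cases}$$
The rewards $u_i$ are nondecreasing. Each sign $\sigma$ has a stake $w^\sigma$, which starts at $u_0$. A larger stake means fewer audits. Define
$$h(w)=\log(1+1/w),\qquad p(w)=\min\{1,2/(1+w)\},\qquad a(w)=\max\{1,h(w)\}.$$
Checking $w\ge1$ and $w<1$ separately gives
$$p(w)\big(1-e^{-a(w)}\big)\ge\frac1{1+w},\qquad p(w)\,a(w)\le2h(w).\tag{1}$$

### 4.2 Audit Construction with Output-Sensitive Cost

An audit may need a very small error probability for one of its two outputs. The following test pays for that accuracy only in proportion to the probability of that output.

The procedure $\mathrm{Test}(g,a_+,a_-)$ takes $g\in(0,1]$ and $a_\pm\ge1$. For $s\in\{+1,-1\}$, a *climb toward $s$* has stages $k=1,\dots,k_s$, where $k_s$ is the least $k\ge1$ with $16^k\ge a_s$. Stage $k$ averages $n_k=\lceil128\cdot16^k/g^2\rceil$ new observations to obtain $\bar\xi$. It is passed if
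$$-s\bar\xi\le\omega_k:=\tfrac g2(1-2^{-k}).$$
A climb ends at its first failed stage, and it succeeds if all its stages are passed. The test alternates climbs toward $+1$ and $-1$ and outputs the sign of the first success.

> **Algorithm 1 (SPOT).** In each round, repeat the following *attempt* until a decision is made.
>
> 1. Obtain a verdict $\sigma$ and set $w=w^\sigma$.
> 2. With probability $p(w)$, audit it. Run $\mathrm{Test}(\gamma/8,\,a(w),\,\log(400/q))$ on $\xi_i=\sigma(D_i-\vartheta)+3\gamma/8$, computed from unused tasks.
> 3. If an audit outputs $-1$, the attempt is *flagged*. Set $w^\sigma\leftarrow(1-1/\Lambda)w$, tell the forecaster, and return to step 1.
> 4. Otherwise adopt the verdict. If this is the $i$th decision of sign $\sigma$, set $w^\sigma\leftarrow w+u_i$.

### 4.3 Two Forecasters

The *screen forecaster* takes its first verdict in each round from an arbitrary rule and reverses it after each flag. The rule may be TRUST, an LLM judge, or a comparison on a leaked pool. Any tasks reserved for the rule are counted separately from $N_T$. Call a verdict *poor* if $m<-\gamma/4$, and let $B$ count the rounds whose first verdict is poor.

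The *weights forecaster* maintains a distribution $P$ on $\mathcal X$, starting from any $P_0$. It says $+1$ exactly when $\mathbb E_Pd_t\ge\vartheta$. After a flag on verdict $\sigma$, it updates
$$P(dx)\leftarrow P(dx)\,e^{-\gamma\sigma d_t(x)/4}/Z,$$
where $Z$ normalizes. This requires evaluating $d_t$ on hypothetical tasks, which costs computation but no samples from $\mathcal D$.

## 5 Theoretical Analysis

We establish the validity of the audit, FER control, a bound on task consumption, and lower bounds. The proofs are in the appendix.

**Theorem 1.** *Suppose the observations are i.i.d., lie in an interval of length $2$, and have mean $gz$. Then $\mathrm{Test}(g,a_+,a_-)$ terminates almost surely, and its output $\hat s$ satisfies*
$$\mathbb P(\hat s=s)\le e^{-a_sz^2}\qquad\text{whenever } sz\le-1 .$$
*For every $z$, its expected number of observations is at most $Cg^{-2}\,\mathbb E[a_{\hat s}]$.*

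In an audit, $z=8m/\gamma+3$. A wrong verdict has $z\le-1$, so Theorem 1 and (1) give
$$\mathbb P(\text{flag}\mid\text{past})\ge\frac1{1+w}\qquad\text{for every wrong verdict.}\tag{2}$$
This inequality is all that error control needs.

**Theorem 2.** *For every task distribution, proposer and forecaster, with probability at least $1-\delta$, all completed rounds $t\le T$ of SPOT satisfy*
$$F_t\le\frac q2R_t\qquad\text{and}\qquad M_t\le\frac q2(t-R_t).$$
*In particular, $\mathbb E\max_{t\le T}F_t/(R_t\vee1)\le q$, and so $\mathrm{FER}_\varepsilon(\tau)\le q$ for every random time $\tau\le T$.*

Theorem 2 yields the conclusion of Gao, Qi and Cui's main theorem without their Assumption 1, and it replaces stopping times by the maximum over time. It also gives power at a finite horizon. Suppose $\gamma\le\varepsilon$ and at least $\rho T$ candidates are improving. On the event of Theorem 2, a completed run accepts at least a fraction $1-q/(2\rho)$ of them.

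The forecaster thus affects only the cost. Put $\Gamma=\Lambda\log(T/\delta)$, which is of order $\log T\log\log T$ for fixed $\delta$ and large $T$.

**Theorem 3.** *For every task distribution and proposer, the following bounds hold. When the right side is finite, SPOT completes all $T$ rounds almost surely.*

*(a) With the screen forecaster,*
$$\mathbb EN_T\le \frac{C}{q\gamma^2}\big(\mathbb EB+\Gamma\big).$$

*(b) With the weights forecaster,*
$$\mathbb EN_T\le\frac{C}{q\gamma^2}\Big(\frac{\mathrm{KL}(\mathcal D\|P_0)}{\gamma^2}+\Gamma\Big).$$
*If $\mathcal X$ is finite and $P_0$ is uniform, the divergence is at most $\log|\mathcal X|$.*

For an example of (a), let the screen compare the mean difference on a leaked pool with $\vartheta$. Then $B$ is at most the number of rounds in which this mean is off by more than $\gamma/4$. Reuse bias now raises the cost but cannot break validity, and no bound on it has to be supplied. Part (b) needs no favorable behavior from the proposer at all.

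With a pool of size $N$, let SPOT reject all remaining candidates when the pool runs out. Its acceptances are then an initial segment of those in the unlimited run, so FER control holds for every $N$. The bound on misses holds until exhaustion, which has probability at most $\mathbb EN_T/N$.

For the lower bounds, solvers may realize any score function $\mathcal X\to[0,1]$. The gate may read these functions in full and use unlimited computation. Call a gate *responsive* if, for every $\mathcal D$, every proposer and every $t\le T$, it rejects at most $t/16$ candidates with $\Delta_s>0$ by round $t$, in expectation. Call it *valid* if $\mathrm{FER}_\varepsilon(t)\le q$ in all the same cases.

**Theorem 4.** *Let $0<\varepsilon\le1/40$ and $0<q\le1/128$, and let $\mathcal X$ be finite.*

*(a) If $\log|\mathcal X|\ge C\log\frac1{q\varepsilon}$, then every valid responsive gate has, for some $\mathcal D$ and proposer,*
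$$\mathbb EN_T\ge\frac c{\varepsilon^2}\min\Big\{T,\frac{\log|\mathcal X|}{q\varepsilon^2}\Big\}.$$

*(b) If $\log|\mathcal X|\ge C\log\frac T{q\varepsilon}$, then every responsive gate that always guarantees $\mathbb P(F_T\ge1)\le q$ has $\mathbb EN_T\ge cT/\varepsilon^2$ for some $\mathcal D$ and proposer.*

*(c) If $\log|\mathcal X|\ge C\log\frac T{q\varepsilon}$ and $T\ge4/q$, there is a random instance on which every valid responsive gate has*
$$\mathbb EN_T\ge c\log(qT)/(q\varepsilon^2).$$
*In this instance the proposer ignores all feedback, and with probability at least $1-1/T$ every candidate is improving.*

SPOT with $\gamma=\varepsilon$ and $\delta=q/2$ is valid. It is also responsive, because $\mathbb EM_t\le(q/2+\delta)t=qt$. Theorems 3(b) and 4(a) therefore determine the optimal cost.

**Corollary 1.** *Under the conditions of Theorem 4(a), take $\delta=q/2$ and suppose that $T\ge\log|\mathcal X|/(q\varepsilon^2)$ and $\Gamma\le\log|\mathcal X|/\varepsilon^2$. Then the minimax expected number of tasks among valid responsive gates is*
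$$\Theta\Big(\frac{\log|\mathcal X|}{q\,\varepsilon^4}\Big),$$
*and SPOT attains it.*

For fixed $q$, this range of horizons extends almost to $|\mathcal X|^{1/\varepsilon^2}$. Now fix $q$ and $\varepsilon$, and let $|\mathcal X|$ be a sufficiently large fixed power of $T$. FER control costs $O(\log T\log\log T)$ tasks, while part (b) shows that familywise control costs $\Omega(T)$. Part (c) shows that a logarithmic cost is unavoidable even when reuse is harmless. For fixed $q$, the term $\Gamma$ in Theorem 3(a) is thus optimal up to a factor $\log\log T$.

## 6 Conclusion and Limitations

FER can be controlled against a proposer that reads every task the gate has used, without an assumption on the resulting bias. SPOT does so with an order-optimal number of tasks in the range of Corollary 1, and it can be placed around an existing gate.

The weights forecaster is not computationally efficient on realistic task spaces. The screen forecaster adds little computation, but it saves tasks only when its screen is usually right. Our cost bounds hold in expectation, and we have not determined whether the factor $\Lambda$ is necessary. As in the original definition of FER, losses smaller than $\varepsilon$ are tolerated and may accumulate. We have not optimized constants or run experiments.

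# Appendix

## A Proof of Audit Validity

**Proof of Theorem 1.** Consider one climb toward $s$. Put $\mu=-sgz$, and let $\pi_s$ be its probability of success. Set $x_k=g2^{-k-3}$, so that $\omega_{k+1}=\omega_k+2x_k$. By Hoeffding's inequality, the average at stage $k$ deviates by at least $x_k$ in a given direction with probability at most $\exp(-n_kx_k^2/2)\le e^{-4^k}$.

*Step 1: Bound the success probability.* If $\mu\le0$, then $\mu\le\omega_k-x_k$ for every $k$. Hence $\pi_s\ge1-\sum_{k\ge1}e^{-4^k}\ge1/2$. If $\mu\ge g$, the last stage alone gives
$$\pi_s\le\exp\big(-n_{k_s}(\mu-g/2)^2/2\big)\le\exp(-16a_sz^2).$$

*Step 2: Bound the length of a climb.* Let $k^*$ be the least $k\ge1$ with $\mu\le\omega_k+x_k$, or $\infty$ if there is none. Each stage $k<k^*$ is passed with probability at most $e^{-4^k}$. The stages up to and including $k^*$ therefore use, in expectation, at most
$$n_1+\sum_{k\ge1}n_{k+1}e^{-4^k}\le C/g^2$$
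observations.

Suppose $k^*<k_s$. Every $k>k^*$ satisfies $\mu\le\omega_k-x_k$, so a climb that passes stage $k^*$ succeeds with probability at least $1/2$. The later stages are thus entered with probability at most $2\pi_s$, and their total length is at most $Ca_s/g^2$. In all cases, the expected length of the climb is at most $C(1+a_s\pi_s)/g^2$.

*Step 3: Combine the climbs.* One of the two signs has $\mu\le0$, so each pair of climbs ends the test with probability at least $1/2$. The expected number $e_s$ of climbs toward $s$ is therefore at most $2$.

Each climb uses new observations, so $\mathbb P(\hat s=s)=e_s\pi_s$. When $sz\le-1$, this is at most $2e^{-16a_sz^2}\le e^{-a_sz^2}$. The expected total length is at most
$$Cg^{-2}\sum_se_s(1+a_s\pi_s)\le Cg^{-2}(4+\mathbb Ea_{\hat s}).$$
Since $a_{\hat s}\ge1$, the theorem follows. ∎

## B Proof of False Evolution Rate Control

**Proof of Theorem 2.** Fix a sign and consider only attempts of that sign. At any moment, let $R$ count its decisions and $F$ its wrong decisions. Let $L$ be the sum of the stakes held at its flagged attempts. It suffices to show that $F\le qR/2$ throughout, with probability at least $1-\delta/2$.

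A flag lowers $\Lambda w$ by $w$, and the $i$th decision raises it by $\Lambda u_i$. Consequently,
$$L+\Lambda w=\Lambda\sum_{i=0}^Ru_i.\tag{3}$$
Condition on the past, including the current verdict. If the verdict is wrong, (2) shows that it is adopted with some probability $\alpha\le w/(1+w)$. In that case $F$ rises by $1$, and otherwise $L$ rises by $w$. If the verdict is not wrong, $F$ is unchanged and $L$ does not fall.

*Step 1: The first $r_0$ decisions.* Since $\alpha\le(1-\alpha)w$, the expected increment of $F$ never exceeds that of $L$. Over the attempts made while $R<r_0$, identity (3) gives $L\le\Lambda r_0u_0=\delta/4$. By Markov's inequality, the first $r_0$ decisions include a wrong one with probability at most $\delta/4$.

*Step 2: Later decisions.* Fix $r=2^kr_0<T$ with $k\ge0$, and consider all attempts made while $R<2r$. By (3), they satisfy $w\le qr/(12\Lambda)$ and $L\le qr/12$. Put $\lambda=3\Lambda/(qr)$, so that $\lambda\le1/8$ and $\lambda w\le1/4$. Then
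$$w(e^\lambda-1)\le\tfrac32\lambda w\le2\lambda w(1-\lambda w)\le1-e^{-2\lambda w}.$$
It follows that $\alpha e^\lambda+(1-\alpha)e^{-2\lambda w}\le1$ for all $\alpha\le w/(1+w)$.

Hence $\exp\{\lambda(F-2L)\}$, stopped when $R$ reaches $2r$, is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$ we have, throughout these attempts,
$$F\le2L+\Lambda/\lambda\le qr/6+qr/3=qr/2.$$
This gives $F\le qR/2$ whenever $r<R\le2r$. There are at most $\log_2(2T)$ values of $r$, so their total failure probability is at most $\delta/4$.

Combining both steps and both signs proves the first claim. Since $F_t/(R_t\vee1)\le1$, its maximum has expectation at most $q/2+\delta\le q$. ∎

## C Proof of the Cost Bounds

Truncate the run after an arbitrary fixed number of attempts. Let $K$ count flags and $V$ count audits. Let $S$ be the sum of $h(w)$ over attempts that end in a decision. The bounds below do not depend on the truncation, so monotone convergence extends them to the whole run.

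**Lemma 1.** *On every trajectory, $S\le(C\Gamma+49K)/q$.*

*Proof.* Fix a sign, with $R\le T$ decisions and $K'$ flags. Let $w_i$ be the stake at its $i$th decision, and put $v_i=w_i+u_i$ and $v_0=u_0$. If $j_i$ flags of this sign fall between decisions $i-1$ and $i$, then
$$0\le\log(v_{i-1}/w_i)=-j_i\log(1-1/\Lambda)\le2j_i/\Lambda.$$
Since $h(w_i)\le h(v_{i-1})+\log(v_{i-1}/w_i)$, we obtain
$$\sum_{i=1}^Rh(w_i)\le\sum_{i=0}^{R-1}h(v_i)+2K'/\Lambda.\tag{4}$$
The terms with $i<r_0$ on the right total at most $r_0h(u_0)\le C\Lambda^2/q\le C\Gamma/q$.

For the other terms, define $H(v)=\int_0^vh$, which is at most $1+\log(1+v)$. Because $h$ is decreasing and $h(x)\le1/x$,
$$u_ih(v_i)\le H(v_i)-H(w_i),\qquad H(v_{i-1})-H(w_i)\le2j_i/\Lambda.$$
Summing over $i$ and using $v_R\le T$ gives
$$\sum_{i=1}^Ru_ih(v_i)\le H(T)+2K'/\Lambda.$$
As $u_i=q/(24\Lambda)$ for $i\ge r_0$, those terms in (4) total at most $(C\Gamma+48K')/q$. Now use $2/\Lambda\le1/q$ and add the two signs. ∎

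**Proof of Theorem 3.** Write $a_-=\log(400/q)$.

*Step 1: Reduce the cost to the number of flags.* Condition on the past of an attempt, and let $\chi$ be the probability that an audit would output $+1$. The attempt ends in a decision with probability $1-p(w)+p(w)\chi\ge\chi$. By (1),
$$p(w)a(w)\chi\le2h(w)\,\mathbb P(\text{decision}\mid\text{past}).$$
Sum over attempts. Using $a(w)\ge1$ for the first bound below and Theorem 1 for the second, we get
$$\mathbb EV\le2\,\mathbb ES+\mathbb EK,\qquad \mathbb EN_T\le C\gamma^{-2}(2\,\mathbb ES+a_-\mathbb EK).$$
Lemma 1 and $a_-\le C/q$ now give
$$\mathbb EV\le\frac{C\Gamma+99\,\mathbb EK}q,\qquad \mathbb EN_T\le\frac{C(\Gamma+\mathbb EK)}{q\gamma^2}.\tag{5}$$

*Step 2: Count flags for the screen forecaster.* Call a flag spurious if its verdict is not poor. Such a verdict has $z\ge1$, so its audit raises a flag with probability at most $e^{-a_-}$.

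A poor verdict that is not the first of its round follows a flag on the opposite verdict. The opposite verdict has positive margin, so that flag is spurious. Thus $K$ is at most $B$ plus twice the number of spurious flags, and
$$\mathbb EK\le\mathbb EB+2e^{-a_-}\mathbb EV.\tag{6}$$

*Step 3: Count flags for the weights forecaster.* Put $\psi=\sigma(d_t-\vartheta)$. The choice of verdict ensures $\mathbb E_P\psi\ge0$, while $\mathbb E_{\mathcal D}\psi=m$. By Hoeffding's lemma, an update changes $\mathrm{KL}(\mathcal D\|P)$ by
$$\frac\gamma4m+\log\mathbb E_Pe^{-\gamma\psi/4}\le\frac\gamma4m+\frac{\gamma^2}{32}=\frac{\gamma^2}{32}(z-2)\le\frac{\gamma^2}{32}\big(-1+(z-1)_+\big).$$
The divergence stays nonnegative, so
$$K\le\frac{32}{\gamma^2}\mathrm{KL}(\mathcal D\|P_0)+\sum_{\text{flags}}(z-1)_+ .$$
By Theorem 1, an audit with $z>1$ contributes at most $(z-1)e^{-a_-z^2}\le e^{-a_-}$ to the last sum in expectation. Hence (6) holds with $32\,\mathrm{KL}(\mathcal D\|P_0)/\gamma^2$ in place of $\mathbb EB$.

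*Step 4: Solve the inequalities.* Let $\mathcal B$ denote the first term of (6) for the forecaster in question. Since $2e^{-a_-}\cdot99/q<1/2$, inequalities (5) and (6) give
$$\mathbb EK\le\mathcal B+C\Gamma+\tfrac12\mathbb EK.$$
Truncation makes $\mathbb EK$ finite, so $\mathbb EK\le2\mathcal B+C\Gamma$. Substituting in (5) proves both bounds. If $\mathcal B$ is finite, the whole run has finitely many flags almost surely, so every round ends. ∎

## D Proof of the Lower Bounds

### D.1 Construction

Set $\kappa=20\varepsilon\le1/2$, $n=\lfloor|\mathcal X|^{1/4}\rfloor$ and $\ell=\lfloor|\mathcal X|^{3/4}\rfloor$, and identify $[n]\times[\ell]$ with a subset of $\mathcal X$. Draw $y\in[\ell]^n$ uniformly, and let $\mathcal D_y$ be uniform on $\{(i,y_i):i\in[n]\}$. Guarantees that hold for every $y$ also hold on average, and a lower bound on the average cost holds for some $y$.

Row $i$ is *exposed* once the gate has drawn $(i,y_i)$. A *table with bit $b\in\{0,1\}$* is a random function $\phi:[n]\times[\ell]\to\{\pm1\}$ whose entries are independent given $y$ and the past. The entry $(i,y_i)$ of each currently unexposed row has mean $-\kappa b$. All other entries have mean zero. We set $\phi=0$ elsewhere on $\mathcal X$.

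**Lemma 2.** *Suppose that, given the gate's view, the keys $y_i$ of unexposed rows are independent with laws $\nu_i$. The gate is shown a table with bit $b$ and then draws an adaptively chosen number $N'$ of tasks. Let $\mathbb P_b$ be the law of its resulting view. Then*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\kappa^2\Big(\sum_{i\text{ unexposed}}\|\nu_i\|_2^2+\mathbb E_0N'\Big).$$

*Proof.* Put $\bar\phi_i=\sum_j\nu_i(j)\phi(i,j)$. The likelihood ratio of the table is $\prod_i(1-\kappa\bar\phi_i)$, taken over unexposed rows. Under $\mathbb P_0$, the variable $\bar\phi_i$ has mean zero and variance $\|\nu_i\|_2^2$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the table contributes at most $\kappa^2\sum_i\|\nu_i\|_2^2$.

Given the table, the keys remain independent under both laws. The row index of a draw is uniform, and a draw from an exposed row reveals nothing. A new key has law $\nu_i$ under $\mathbb P_0$ and law $\nu_i(j)(1-\kappa\phi(i,j))/(1-\kappa\bar\phi_i)$ under $\mathbb P_1$. Its divergence is
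$$-\sum_j\nu_i(j)\log(1-\kappa\phi(i,j))+\log(1-\kappa\bar\phi_i)\le\kappa\bar\phi_i+\kappa^2-\kappa\bar\phi_i=\kappa^2.$$
The chain rule completes the proof. ∎

Fix $T_0\le T$ and put $\tau=\varepsilon/T_0$. The initial solver scores $1/2$ everywhere. The candidate in round $t\le T_0$ has score function
$$\tfrac12+t\tau+\tfrac14\phi\in[0,1],$$
where $\phi$ is a table or is zero. A solver is *tainted* if its table has bit $1$, and *clean* otherwise. At most $T_0$ tables will be drawn.

Let $\mathcal E$ be the event that both of the following hold:

- For every table, $\mathbb E_{\mathcal D_y}\phi$ is within $\tau$ of its conditional mean.
- At most $n/2$ rows are exposed whenever a table with bit $1$ is drawn.

On $\mathcal E$, a clean candidate in round $t$ has $J\ge1/2+t\tau-\tau/4$, and every earlier solver has $J\le1/2+(t-1)\tau+\tau/4$. Thus **clean candidates are improving**. A tainted candidate has $J\le1/2+\varepsilon-\kappa/8+\tau/4\le1/2-\varepsilon$, while a clean solver has $J\ge1/2$. Thus **accepting a tainted candidate over a clean incumbent is false**.

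By Chebyshev's inequality, the first condition fails with probability at most $T_0^3/(n\varepsilon^2)$. If the expected number of draws before the last table is at most $T_0/\varepsilon^2$, Markov's inequality for the second condition then gives
$$\mathbb P(\mathcal E^c)\le3T_0^3/(n\varepsilon^2).\tag{7}$$

### D.2 Proof of Theorem 4(a) and (b)

Let each round $t\le T_0$ use a new table, with independent bits $b_t\sim\mathrm{Bernoulli}(\pi)$. Let $F'$ count the false acceptances of tainted candidates in these rounds.

**Lemma 3.** *Suppose that*
$$0<\pi\le\tfrac1{32},\qquad \pi\kappa^2T_0\le\tfrac12\log\ell,\qquad n\ge\frac{300T_0^3}{\pi\varepsilon^2},\qquad\sqrt\ell\ge10^4n.$$
*If a responsive gate has $\mathbb EN_{T_0}\le T_0/(100\kappa^2)$, then $\mathbb EF'\ge\pi T_0/2$.*

*Proof.* By (7), $\mathbb P(\mathcal E^c)\le\pi/100$. For the analysis, add each bit to the gate's view at the end of its round.

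*Step 1: The keys stay hidden.* At the start of round $t$, the likelihood of the view factorizes over rows. The unexposed keys are therefore independent, with
$$\nu_i(j)\propto L_i(j):=\prod_{s<t}\big(1-\kappa b_s\phi_s(i,j)\big).$$
To bound $\nu_i$, generate every row of every table in advance as if that row were never exposed. Substitute independent fair signs in the rounds after it is exposed. Define $L_i$ and $\nu_i$ from the rows generated in advance. This agrees with the display for unexposed rows. For all rows, $\nu_i$ is the posterior of $y_i$ given those entries and the bits, so $\mathbb E\|\nu_i\|_2^2=\mathbb E\nu_i(y_i)$.

Condition on $y_i$ and the bits, and put $v=(1+\kappa^2)^{\sum_{s<t}b_s}$. Then $L_i(y_i)$ has mean $v$. The other $\ell-1$ values are independent, with mean $1$ and variance at most $v$. By Chebyshev's inequality, their sum is below $(\ell-1)/2$ with probability at most $4v/(\ell-1)$. Hence the conditional mean of $\nu_i(y_i)$ is at most
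$$\frac{4v}{\ell-1}+\frac{2v}{\ell-1}\le\frac{12v}{\ell}.$$
Finally, $\mathbb Ev\le e^{\pi\kappa^2T_0}\le\sqrt\ell$. We conclude that $\mathbb E\sum_i\|\nu_i\|_2^2\le12n/\sqrt\ell\le0.0012$.

*Step 2: Tainted candidates are usually accepted.* The bit $b_t$ is independent of the past. Let $I_t$ be the divergence between the views at the time of decision $t$, given $b_t=0$ and given $b_t=1$. Lemma 2 and Step 1 give
$$\frac1{T_0}\sum_tI_t\le0.0012\,\kappa^2+\frac{\kappa^2\,\mathbb EN_{T_0}}{(1-\pi)T_0}\le0.02.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$.

Put $x_t=\mathbb P(A_t=0\mid b_t=0)$. Responsiveness gives
$$(1-\pi)\sum_tx_t\le T_0/16+T_0\mathbb P(\mathcal E^c),$$
so the average of $x_t$ is at most $0.07$. The average of $\mathbb P(A_t=1\mid b_t=1)$ is therefore at least $0.83$.

*Step 3: These acceptances are usually false.* The incumbent before round $t\ge2$ can be tainted only if the previous candidate was tainted, or was clean and rejected. This has probability at most $\pi+x_{t-1}$ and is independent of $b_t$. Thus
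$$\mathbb EF'\ge\pi T_0(0.83-\pi-0.07)-T_0\mathbb P(\mathcal E^c)\ge\pi T_0/2.\qquad∎$$

For part (a), take
$$\pi=4q,\qquad T_0=\min\big\{T,\lfloor\log\ell/(2\pi\kappa^2)\rfloor\big\}.$$
Then $T_0$ is of order $\min\{T,\log|\mathcal X|/(q\varepsilon^2)\}$. The hypotheses of Lemma 3 hold when $\log|\mathcal X|\ge C\log(1/(q\varepsilon))$ with $C$ large. If the cost were at most $T_0/(100\kappa^2)$, the lemma would give
$$\mathrm{FER}_\varepsilon(T_0)\ge\mathbb EF'/T_0\ge2q,$$
contradicting validity.

For part (b), take $T_0=T$ and $\pi=4q/T$. The hypotheses again hold. Let $k=\sum_tb_t$. Since $F'\le k$, we have $\mathbf 1\{F'\ge1\}\ge F'-\binom k2$. A cost of at most $T/(100\kappa^2)$ would then imply
$$\mathbb P(F_T\ge1)\ge2q-8q^2>q.\qquad∎$$

### D.3 Proof of Theorem 4(c)

Take $T_0=T$. For each power of two $r\in[1/q,T/2]$, pack $(r,2r]$ with disjoint windows of $2\lceil5qr\rceil$ consecutive rounds. Their length lies between $10qr$ and $12qr$. They therefore cover at least $0.9r$ rounds, and there are at least $c/q$ of them.

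Draw one table at the start of each window, and divide the window into consecutive pairs of rounds. The first round of each pair uses $\phi=0$, and the second uses the window's table. Rounds outside the windows use $\phi=0$.

In the *base instance*, all bits are $0$, so the proposer ignores feedback. The assumption on $|\mathcal X|$ makes the right side of (7) at most $q/(100T)$. All candidates are thus improving with probability at least $1-1/T$. We may assume that the expected cost in this instance is at most $T/\varepsilon^2$, since otherwise the claim is immediate.

For each window, define an alternative instance in which only that window's table has bit $1$, and follow it until the window ends. The two instances agree before the window, so (7) applies to the alternative as well. At the start of the window, the unexposed keys are independent and uniform. By Lemma 2, the divergence between the two views at its end is at most
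$$\kappa^2\big(n/\ell+\mathbb E_0[\text{draws in the window}]\big).$$

Fix $r$, and suppose its windows use at most $1/(100\kappa^2)$ tasks on average in the base instance. Their average divergence is then at most $0.02$, so their average total variation distance is at most $0.1$.

By responsiveness, the base instance has at most $r/8+2r\,\mathbb P(\mathcal E^c)\le0.135r$ expected rejections by round $2r$. On average over the windows, the expected fraction of pairs with both candidates accepted is thus at least $1-2(0.135/0.9)=0.7$. For some window, this fraction is at least $0.6$ in its alternative instance.

On $\mathcal E$, each such pair contains a false acceptance. The window has at least $5qr$ pairs, so at its last round $t\le2r$,
$$\mathrm{FER}_\varepsilon(t)\ge\frac{5qr\,(0.6-\mathbb P(\mathcal E^c))}{2r}>q.$$
This contradicts validity.

Each interval $(r,2r]$ therefore consumes at least $c/(q\varepsilon^2)$ tasks in expectation in the base instance. Since $T\ge4/q$, there are at least $c\log(qT)$ such disjoint intervals. Summing over them proves the claim. ∎
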